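# OPTIMUM RATES FOR ESTIMATING PARAMETERS OF REGULAR VARIATION FROM REPEATED NOISY READINGS

Claude

*Autonomous unpublished manuscript*

A distribution in the Hall–Welsh class is observed only through $n$ readings with independent, identically distributed additive errors of bounded variance. A sampled unit may be read repeatedly. We find the best worst-case rates for the shape and scale parameters, both for designs with a fixed number of stages and for sequential designs. The error-free rates remain attainable if and only if the least exponent $\alpha_*$ in the class exceeds 2 and at least $\log\log n/\log(\alpha_*/2)-O(1)$ stages are allowed. The lower bounds hold for normal errors. The estimators attaining them require neither the error law nor the position of the origin.

*AMS subject classifications.* Primary 62G32; secondary 62G20, 62L05.

*Key words and phrases.* Regular variation, measurement error, multistage design, minimax rate.

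## 1. Introduction

Hall and Welsh (1984) studied the class $\mathcal D=\mathcal D(\alpha_0,C_0,\varepsilon,\rho,A)$ of densities
$$f(x)=C\alpha x^{\alpha-1}\{1+r(x)\},\qquad |r(x)|\le Ax^{\beta}\quad (x>0),$$
with $|\alpha-\alpha_0|\le\varepsilon$, $|C-C_0|\le\varepsilon$ and $\beta=\rho\alpha$. They showed that from $n$ exact observations the best rates for $\alpha$ and $C$ are
$$n^{-\rho/(2\rho+1)}\quad\text{and}\quad n^{-\rho/(2\rho+1)}\log n. \tag{1.1}$$
The estimators attaining (1.1), based on Hill (1975), use only observations very close to the origin. These are the observations that measurement error obscures first. Averaging repeated readings restores precision, but leaves fewer readings for new units. We ask how much of (1.1) survives when every reading is in error and every reading is counted.

Let $X_1,X_2,\dots$ be independent with density $f\in\mathcal D$. The $k$th reading of unit $i$ is
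$$Y_{ik}=\theta+X_i+e_{ik}.$$
Here $\theta$ is real, and the errors are independent of each other and of the $X_i$. Their common law $G$ has mean zero and variance at most 1. A *design* proceeds in at most $s$ stages. Before each stage it decides, from the earlier readings and possibly at random, how many further readings to take on each unit, old or new. The total may never exceed $n$. We write $s=\infty$ for the fully sequential case, which is equivalent to $s=n$.

We assume throughout that $\varepsilon<\min(\alpha_0,C_0)$ and $A>C_0^{\rho}$. The second condition places the pure power laws with $C=C_0$ in $\mathcal D$. Put
$$\alpha_*=\alpha_0-\varepsilon,\quad \alpha^*=\alpha_0+\varepsilon,\quad \beta_*=\rho\alpha_*,\quad h=\alpha_*/2,\quad g_s=1+h+\dots+h^{s-1},$$
with $g_0=0$ and $g_\infty=\lim g_s\le\infty$. *When $\alpha_*\ne2$, $s$ may depend on $n$ in any way. When $\alpha_*=2$, $s$ is either a fixed integer or $\infty$.* We call the case $\alpha_*=2$, $s=\infty$ *critical*. Define
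$$\psi_n=\begin{cases}(n^{-1}\log n\,\log\log n)^{\rho/(2\rho+1)}&\text{in the critical case},\\[2pt] n^{-\beta_*/(2\beta_*+\alpha_*+2/g_s)}&\text{otherwise.}\end{cases}\tag{1.2}$$

We prove that $\psi_n$ and $\psi_n\log n$ are the best rates for $\alpha$ and $C$ that hold uniformly in $(f,\theta,G)$. Thus one stage gives $n^{-\beta_*/(2\beta_*+\alpha_*+2)}$ for $\alpha$, and each further stage improves the exponent. A sequential design gives $n^{-\beta_*/(2\beta_*+2)}$ if $\alpha_*<2$. If $\alpha_*>2$ it recovers (1.1), without even a logarithmic loss.

For exact data the bounds of Hall and Welsh have been refined by Drees (1998, 2001), Novak (2014) and Carpentier and Kim (2015). Our sampling scheme is that of the infinitely many-armed bandit. In that setting Carpentier and Valko (2015) estimated the exponent under weaker assumptions than ours, with an error bound that decreases logarithmically.

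The closest work we know is that of Wang, Baharav, Han, Jiao and Tse (2022). Among other functionals they estimate the endpoint, with normal errors and a given exponent $\alpha$. Up to logarithmic factors, accuracy $\delta$ costs $\delta^{-\alpha-2}$ readings in one stage and $\delta^{-\max(\alpha,2)}$ sequentially. So the special role of $\alpha=2$ is known from these two papers. They do not determine optimum rates for $\alpha$ or $C$, and to our knowledge the rates (1.2) are new.

Several of our tools are borrowed. Successive elimination is standard (Even-Dar, Mannor and Mansour, 2006), as is the median of means (Nemirovsky and Yudin, 1983). Recursively defined grids with $\log\log n$ stages appear in Perchet, Rigollet, Chassang and Snowberg (2016). Lee and Valiant (2021) reduce an adaptive experiment on many units to experiments on single units. The iterated logarithm has the same source as in Farrell (1964), and our change of measure for it resembles that of Chen and Li (2015).

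## 2. Lower bounds

In this section $\theta=0$ and $G$ is standard normal, and both may be known. The estimators $\alpha_n$ and $C_n$ are computed from arbitrary designs with $n$ readings and at most $s$ stages.

**THEOREM 1.** *If $\inf_{f\in\mathcal D}P_f(|\alpha_n-\alpha|\le a_n)\to1$, then $a_n/\psi_n\to\infty$.*

**THEOREM 2.** *If $\inf_{f\in\mathcal D}P_f(|C_n-C|\le a_n)\to1$, then $a_n/(\psi_n\log n)\to\infty$.*

We write $K$ for positive constants depending only on $\mathcal D$, and also on $s$ if $\alpha_*=2$. Let
$$\Lambda(\delta)=\log(1/\delta)\log\log(1/\delta)$$
in the critical case, and $\Lambda(\delta)=\delta^{-2/g_s}$ otherwise. By (1.2), for each fixed $\lambda>0$,
$$\delta^{\beta_*}=\lambda\psi_n\quad\text{implies}\quad n\delta^{2\beta_*+\alpha_*}\asymp\Lambda(\delta). \tag{2.1}$$

**PROOF OF THEOREM 1.** Like Hall and Welsh, we change the exponent on a short interval. Fix $\lambda\ge1$ and put
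$$\delta=(\lambda\psi_n)^{1/\beta_*},\qquad \gamma=c\delta^{\beta_*},\qquad \alpha_1=\alpha_*+\gamma,$$
where $c=A/\{2(\alpha_*^{-1}+\beta_*^{-1})\}$. Let $f_0(x)=C_0\alpha_*x^{\alpha_*-1}$ on $(0,x_0]$, with $x_0=C_0^{-1/\alpha_*}$. Let $f_1=f_0(1+\Delta)$, where
$$1+\Delta(x)=(\alpha_1/\alpha_*)(x/\delta)^\gamma\quad(x\le\delta),\qquad \Delta(x)=0\quad(x>\delta).$$
For large $n$, $f_1$ is a density with parameters $\alpha_1$ and $C_1=C_0\delta^{-\gamma}\to C_0$. Its remainder vanishes on $(0,\delta]$. On $(\delta,x_0]$,
$$|r(x)|\le\gamma\{\alpha_*^{-1}+\log(x/\delta)\}\le\tfrac12Ax^{\beta_*}\le Ax^{\rho\alpha_1},$$
since $\delta^{-\rho\gamma}\to1$. Beyond $x_0$ we have $|r|=1$, which is permitted because $Ax_0^{\beta_*}>1$. Hence $f_0,f_1\in\mathcal D$ for large $n$.

With $\kappa(u)=u-\log(1+u)$, direct integration gives
$$\int\Delta f_0=0,\qquad \int|\Delta|f_0\le K\gamma\delta^{\alpha_*},\qquad \int\kappa(\Delta)f_0=C_0\delta^{\alpha_*}\kappa(\gamma/\alpha_*)\le K\gamma^2\delta^{\alpha_*}. \tag{2.2}$$

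*Reduction to one unit.* We may suppose that only units $1,\dots,n$ are used. Realize the sum of the first $t$ readings of unit $i$ as $S_i(t)=X_it+B_i(t)$, where the $B_i$ are independent Brownian motions. Let $T_i$ be the number of readings that unit $i$ receives. Put
$$\ell_{i,x}(t)=\exp\{xS_i(t)-x^2t/2\},\qquad w_{i,k}(t)=\int\ell_{i,x}(t)f_k(x)\,dx\quad(k=0,1).$$
Given the $X_i$, the record of the experiment has density $\prod_i\ell_{i,X_i}(T_i)$ relative to its law when all $X_i$ vanish. Under $f_k$ it therefore has density $\prod_iw_{i,k}(T_i)$. The Kullback–Leibler divergence between the two laws of the record is thus
$$I=\sum_iI_i,\qquad I_i=-E_{f_0}\log\{w_{i,1}(T_i)/w_{i,0}(T_i)\}.$$

Fix $i$ and drop it from $S,B,T,\ell$ and $w$. Let $Q_x$ denote probability or expectation when $X_i=x$ and the other units have density $f_0$. Let $\mathcal F_t$ be generated by $S$ up to time $t$, the complete paths of the other units, and the randomization.

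Write $t_j$ for the number of readings of unit $i$ by the end of stage $j$, with $t_0=0$. By induction $t_j$ is an $\mathcal F_{t_{j-1}}$-measurable stopping time. In particular $T$ is a bounded, integer-valued stopping time. At any bounded stopping time, $Q_x$ and $P_{f_0}$ have densities $\ell_x$ and $w_0$ relative to $Q_0$.

We shall prove that, for large $n$,
$$I_i\le K\gamma^2\delta^{\alpha_*}\,Q_0[\min(\delta^2T,1)] \tag{2.3}$$
and
$$\Lambda(\delta)\,Q_0[\min(\delta^2T,1)]\le K\,E_{f_0}T. \tag{2.4}$$
The first bounds the information in a unit, and the second gives its price. Both use the process $V(t)=t+S(t)^2$, for which
$$x^2V(t)\le1\quad\text{implies}\quad|\log\ell_x(t)|\le\tfrac32xV(t)^{1/2}\le\tfrac32. \tag{2.5}$$

*Proof of (2.3).* Let $\bar\Delta=w_1(T)/w_0(T)-1$. Since $Q_0[w_1(T)-w_0(T)]=0$, we have
$$I_i=Q_0[w_0(T)\kappa(\bar\Delta)].$$
Let $\tau\le\delta^{-2}$ be the first time at which $V=\delta^{-2}$. On $\{T<\tau\}$, (2.2) and (2.5) give $w_0(T)\ge\delta^{\alpha_*}/K$ and
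$$|w_1(T)-w_0(T)|=\Big|\int\{\ell_x(T)-1\}\Delta f_0\Big|\le K\gamma\delta^{\alpha_*+1}V(T)^{1/2}.$$
On this event, therefore, $|\bar\Delta|\le K\gamma\le\frac12$ and
$$w_0(T)\kappa(\bar\Delta)\le w_0(T)\bar\Delta^2\le K\gamma^2\delta^{\alpha_*+2}V(T).$$
On the complement, Jensen's inequality, followed by (2.5) at time $\tau$, gives
$$Q_0[w_0(T)\kappa(\bar\Delta);T\ge\tau]\le\int_0^\delta Q_x(T\ge\tau)\kappa(\Delta)f_0\,dx\le K\gamma^2\delta^{\alpha_*}Q_0(T\ge\tau).$$
Adding the two parts,
$$I_i\le K\gamma^2\delta^{\alpha_*+2}Q_0[V(T\wedge\tau)].$$
By Wald's identity $Q_0[V(T\wedge\tau)]=2Q_0[T\wedge\tau]$, and (2.3) follows.

*Proof of (2.4) outside the critical case.* If $s=\infty$, replace it by $n$, which can only increase $\Lambda$. Put
$$V_j=V(t_j),\qquad d_j=t_j-t_{j-1},\qquad p_j=1/g_j.$$
Integrating over $x\le\min(x_0,1)(1\vee V)^{-1/2}$ and using (2.5), we find $w_0\ge(1\vee V)^{-h}/K$. Hence
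$$\sum_jQ_0[d_j(1\vee V_{j-1})^{-h}]\le K\sum_jQ_0[d_jw_0(t_{j-1})]=KE_{f_0}T. \tag{2.6}$$

Since $p_j\le1$, the conditional $Q_0$-mean of $V_j^{p_j}$ given $\mathcal F_{t_{j-1}}$ is at most $(V_{j-1}+2d_j)^{p_j}$. If $V_{j-1}=0$, this is at most $2d_j$, because $d_j$ is an integer.

Otherwise $j\ge2$ and $v=V_{j-1}\ge1$. The relation $g_j=1+hg_{j-1}$ gives $hp_j=(1-p_j)p_{j-1}$, and we also have $1-h\le p_{j-1}$. By the inequality of the arithmetic and geometric means,
$$\begin{aligned}(v+2d_j)^{p_j}&=\{(v+2d_j)v^{-h}\}^{p_j}\{v^{p_{j-1}}\}^{1-p_j}\\&\le p_jv^{1-h}+2p_jd_jv^{-h}+(1-p_j)v^{p_{j-1}}\\&\le v^{p_{j-1}}+2d_jv^{-h}.\end{aligned}$$
Take expectations, sum over $j$ and apply (2.6). This gives
$$Q_0[T^{p_s}]\le Q_0[V_s^{p_s}]\le KE_{f_0}T,$$
with $K$ independent of $s$. Now (2.4) follows from $\min(\delta^2T,1)\le(\delta^2T)^{p_s}$.

*Proof of (2.4) in the critical case.* Put $V^*=\max_{t\le T}V(t)$ and $\pi(x)=Q_0(V^*\ge x^{-2})$. Let $D\ge1$. We bound $Q_x(V^*\ge x^{-2})$ from both sides.

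By (2.5), applied when $V$ first reaches $x^{-2}$, this probability is at least $e^{-3/2}\pi(x)$. On $\{V^*<D^2x^{-2}\}$ we have $\ell_x(T)\le e^D$. Under $Q_x$, the event $\{V^*\ge D^2x^{-2}\}$ requires
$$T\ge D/(4x^2)\quad\text{or}\quad\max_{t\le T}|B(t)|\ge D/(4x).$$
By the inequalities of Markov and Doob it has probability at most $20x^2Q_x[T]/D$. Consequently
$$e^{-3/2}\pi(x)\le e^D\{\pi(x)-\pi(x/D)\}+20x^2Q_x[T]/D. \tag{2.7}$$

Substitute $x=x_0e^{-y}$ and write $R(y)=\pi(x)$, a nonincreasing function of $y$. Since $f_0(x)=2C_0x$,
$$E_{f_0}T=2C_0\int_0^\infty x^2Q_x[T]\,dy.$$
The case $D=1$ of (2.7) gives $\int_0^\infty R\le KE_{f_0}T$. For any $D\ge1$ and $Y>0$, a shift of variable gives
$$\int_0^Yy\{R(y)-R(y+\log D)\}\,dy\le\log D\int_0^YR.$$
Multiplying (2.7) by $y$ and integrating over $(0,Y)$, we obtain
$$\tfrac12Y^2R(Y)\le K(e^D\log D+Y/D)\,E_{f_0}T.$$
Choose $Y=\log(x_0\delta^{-1/2})$ and $D=\frac12\log Y$. Then $\pi(\delta^{1/2})\le KE_{f_0}T/\Lambda(\delta)$.

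Finally, $\{T>0\}\in\mathcal F_0$, so $Q_0(T>0)=P_{f_0}(T>0)\le E_{f_0}T$. Therefore
$$Q_0[\min(\delta^2T,1)]\le\delta Q_0(T>0)+Q_0(T\ge1/\delta)\le\delta E_{f_0}T+\pi(\delta^{1/2}),$$
which proves (2.4).

*Conclusion.* As $\sum T_i\le n$, (2.3), (2.4) and (2.1) give
$$I\le Kn\gamma^2\delta^{\alpha_*}/\Lambda(\delta)=O(1).$$
The two error probabilities of any test between laws at divergence $I$ sum to at least $\frac12e^{-I}$ (Tsybakov, 2009, Lemma 2.6). If $2a_n<\gamma$ along a subsequence, then $\alpha_n$ would provide tests between $f_0$ and $f_1$ with both errors tending to zero. Hence $\liminf a_n/\psi_n\ge c\lambda/2$. Now let $\lambda\to\infty$. ∎

**PROOF OF THEOREM 2.** For the same pair of densities and all large $n$,
$$C_1-C_0\ge C_0\gamma\log(1/\delta)\ge K^{-1}\lambda\psi_n\log n,$$
where $K$ does not depend on $\lambda$. Since $I=O(1)$, the testing argument gives $2a_n\ge C_1-C_0$ for large $n$. Let $\lambda\to\infty$. ∎

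## 3. Attaining the bounds

Now $\theta$ and $G$ are unknown. We read many units cheaply, discard those that appear far from the origin, and read the rest more precisely. This multiplies the density of the surviving units by an unknown function. A direct attempt to make that distortion negligible costs logarithmic factors, so we use instead the identity
$$\int_0^\infty\{xH'(x)+\alpha H(x)\}x^{\alpha-1}dx=0, \tag{3.1}$$
valid for any $H\in C^1[0,\infty)$ that decreases quickly enough with its derivative. Let $H(x)$ be the mean weight given to a unit of value $x$. Because the errors are additive, both $H(x)$ and $H'(x)$ have unbiased estimates, whatever $G$ may be.

*The grid.* Put $\sigma=\psi_n^{1/\beta_*}$, $L=\log(1/\sigma)$ and $J=\min(s,\lfloor L\rfloor)$. For $0\le j\le J$ let
$$y_j=j+(L-J)g_j/g_J,\qquad \sigma_j=e^{-y_j},\qquad j'=\min(j,J-j).$$
Then $\sigma_0=1$, $\sigma_J=\sigma$ and $\sigma_{j-1}\ge e\sigma_j$. Fix an odd integer $q>2(1+\rho)\alpha^*+2$, and a constant $\eta\le1/64$ to be chosen in the proof. Set
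$$q_j=q+2\lceil\log(1+j')\rceil,\qquad n_j=\lceil4/(\eta\sigma_j)^2\rceil.$$
A *$j$-median* of a unit is the median of $q_j$ means, each of $n_j$ fresh readings. Four disjoint groups of units are treated in parallel during stages $1,\dots,J$.

*(a) A rough exponent.* Let $k_0=\lceil n^{\min(1,\alpha_*)/10}\rceil$. In stage 1, read each of $k_0^2$ units $\lfloor n/k_0^2\rfloor$ times. Let $d$ be the gap between the smallest and the $k_0$th smallest of their means. In the manner of de Haan and Resnick (1980), put $\tilde\alpha=\log k_0/\log(1/d)$, truncated to $[\alpha_*,\alpha^*]$. Define
$$b_j=\sigma_j^{\alpha_*/\tilde\alpha},\qquad \delta=b_J.$$

*(b) A rough origin.* Start with $m_1=\lceil\sigma^{-\alpha_*}\log n\rceil$ units. In stage $j$, form a $j$-median for each remaining unit, but with $2\lceil\log n\rceil+1$ in place of $q_j$. Let $\theta_j$ be the least of these medians. Keep the units whose median is at most $\theta_j+6\eta\sigma_j$.

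*(c) The main sample.* Start with $m=\lceil\sigma^{-2\beta_*-\alpha_*}\rceil$ units. In stage $j$, form the $j$-median $M_j$ of each remaining unit, and keep the unit if $|M_j-\theta_j|<b_j$. Each unit entering stage $J$ also receives $n_J$ additional readings in that stage, with mean $\bar Y$.

*(d) Calibration.* In stage 1, read one further unit $n$ times, with mean $Y_0$. On the same unit form $k=\lceil\psi_n^{-2}\rceil$ fresh copies $(M_1^{(i)},\dots,M_J^{(i)})$ of the whole vector of medians.

The quantities $b_j$ and $\theta_j$ are needed only after stage $j$, so the design has $J\le s$ stages.

Fix an even $C^2$ function $\phi$ that equals 1 on $[0,\frac12]$, is nonincreasing on $[0,\infty)$, and vanishes on $[1,\infty)$. With $\lambda_1=4$ and $\lambda_2=8$, put
$$\Phi_l(z)=\phi\Big(\lambda_l\frac{z_J-\theta_J}{\delta}\Big)\prod_{j<J}\phi\Big(\frac{z_j-\theta_j}{b_j}\Big),\qquad \Phi_l'=\sum_{j=1}^J\frac{\partial\Phi_l}{\partial z_j}.$$
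For each unit of the main sample, with $M=(M_1,\dots,M_J)$, let
$$U_l=\Phi_l(M),\qquad V_l=-\delta\,\Phi_l'(M),\qquad W_l=-(\bar Y-\theta_J)\Phi_l'(M).$$
For a discarded unit all three vanish, whatever its later readings would have been. Their averages over the $m$ units are therefore observable. Solve
$$\bar W_l=\hat\alpha\,\bar U_l+\hat v\,\bar V_l,\qquad l=1,2, \tag{3.2}$$
truncate $\hat\alpha$ to $[\alpha_*,\alpha^*]$, and put $\hat\theta=\theta_J+\delta\hat v$. Finally let
$$\hat C=\frac{\bar U_1}{\delta^{\hat\alpha}\hat N},\qquad \hat N=\frac1k\sum_{i=1}^k\int_0^\infty\Phi_1(\hat\theta+\delta u+M^{(i)}-Y_0)\,\hat\alpha u^{\hat\alpha-1}du,$$
where a scalar added to a vector is added to each coordinate.

We shall see that this scheme uses at most $K_0n$ readings with probability tending to 1, for a constant $K_0$. Define $\hat\alpha_n$ and $\hat C_n$ by running it with $\lfloor n/K_0\rfloor$ in place of $n$ and the same $s$. If a stage would take the total above $n$, or a formula is undefined, stop and report $\alpha_0$ and $C_0$.

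**THEOREM 3.** *If $a_n/\psi_n\to\infty$, then $P(|\hat\alpha_n-\alpha|\le a_n)\to1$ uniformly over $f\in\mathcal D$, real $\theta$, and laws $G$ with mean zero and variance at most 1.*

**THEOREM 4.** *If $a_n/(\psi_n\log n)\to\infty$, then $P(|\hat C_n-C|\le a_n)\to1$, with the same uniformity.*

Call a rate *attainable* if some design and estimator have the property stated in these theorems for that rate.

**COROLLARY.** *The rates (1.1) are attainable with $s_n$ stages if and only if $\alpha_*>2$ and*
$$s_n\ge\frac{\log\log n}{|\log(\alpha_*/2)|}-O(1). \tag{3.3}$$
*If $\alpha_*<2$, then (3.3) is necessary and sufficient for attaining the sequential rates.*

**PROOF OF THEOREM 3.** Replacing $n$ by $\lfloor n/K_0\rfloor$ changes $\psi_n$ by a bounded factor. It is therefore enough to study the scheme with parameter $n$ and to verify the claim about its cost. All probability statements below are uniform in $(f,\theta,G)$, and also in $s$ when $\alpha_*\ne2$. Constants $K$ may now depend on $q$ and $\phi$. Those that also depend on $\eta$ are written $K_\eta$.

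*Bounds for the grid.* We have
$$y_j-hy_{j-1}=h+(1-h)j+(L-J)/g_J\le h+L/g_J-|h-1|j',$$
where for $h<1$ we used $1/g_J\ge1-h$. Hence
$$\sum_{j=1}^Jq_jn_j\sigma_{j-1}^{\alpha_*}\le K_\eta e^{2L/g_J}\sum_{j=1}^Jq_je^{-2|h-1|j'}\le K_\eta\Lambda(\sigma). \tag{3.4}$$
The last step is checked in three cases.

- If $h\ne1$, the last sum is bounded. Either $J=s$, or $J=\lfloor L\rfloor$ and $1/g_J-1/g_s$ is exponentially small in $L$.
- If $h=1$ and $s$ is finite, then $J=s$ for large $n$.
- In the critical case, $L/g_J\le2$ and $\sum q_j\le KL\log L$.

Next, $\sigma_j\ge e^{J-j}\sigma$ and $\Lambda(\sigma)\ge\sigma^{\alpha_*-2}$. With (2.1), these give
$$\sum_jq_jn_j\le K_\eta\sigma^{-2},\qquad m\Lambda(\sigma)\le Kn,\qquad k\sigma^{-2}\le Kn. \tag{3.5}$$
In particular, groups (a) and (d) use at most $K_\eta n$ readings.

We may regard all medians and means as defined for all units, whether or not they are observed. A $j$-median has the form $\theta+X+Z_j$, where $X,Z_1,\dots,Z_J$ are independent. If $|Z_j|>u\eta\sigma_j$, then more than half of the $q_j$ means have errors that large. Chebyshev's inequality and a union bound give
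$$P(|Z_j|>u\eta\sigma_j)\le2^{q_j}(4u^2)^{-q_j/2}=u^{-q_j},\qquad u\ge1. \tag{3.6}$$

*The two rough estimates.* With probability tending to 1, every mean in (a) has error at most $n^{-1/4}=o(k_0^{-1/\alpha})$, by Chebyshev's inequality. If $F$ is the distribution function of $f$, the ordered values in (a) satisfy $k_0F(X_{(k_0)})\to1$ and $k_0F(X_{(1)})\to0$ in probability. Thus $d(Ck_0)^{1/\alpha}\to1$ in probability, and $|\tilde\alpha-\alpha|\le K/\log n$ with probability tending to 1. Since $L\le K\log n$, on that event
$$K^{-1}\sigma_j^{\alpha_*}\le b_j^\alpha\le K\sigma_j^{\alpha_*},\qquad \sigma_j\le b_j\le1,\qquad \sum_j\delta/b_j\le K. \tag{3.7}$$
Condition on (a) and on this event.

In (b), $m_1F(\eta\delta)\to\infty$. So with probability tending to 1 the least value $X_{\min}$ in the group is at most $\eta\delta$. By (3.6), with the larger number of means used in (b), all medians of every stage $j$ have errors at most $3\eta\sigma_j$, except with probability $m_1Jn^{-2}\to0$.

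On these events the least unit is never discarded, and so
$$|\theta_j-\theta|\le4\eta b_j,\qquad 1\le j\le J. \tag{3.8}$$
Moreover, a unit kept at stage $j$ has $X\le X_{\min}+12\eta\sigma_j\le b_j$. The expected number of values in the group below $b_j$ is at most $Km_1\sigma_j^{\alpha_*}$. By (3.4), the cost of (b) is then bounded by a variable with mean at most
$$K_\eta m_1\Lambda(\sigma)\log n\le K_\eta n\psi_n^2\log^2n=o(n).$$
Groups (c) and (d) use units and errors independent of (a) and (b). From now on we condition on (a) and (b), and assume (3.7) and (3.8).

*The cost of the main sample.* If $x\ge4b_j$, then $|\theta+x+Z_j-\theta_j|<b_j$ requires $|Z_j|>x/2$. By (3.6),
$$P(|\theta+x+Z_j-\theta_j|<b_j)\le K(1+x/b_j)^{-q},\qquad x\ge0. \tag{3.9}$$
Since $f(x)\le Kx^{\alpha-1}(1+x^\beta)$, a unit is kept at stage $j$ with probability at most $Kb_j^\alpha$. By (3.4), (3.5) and (3.7), the expected cost of (c) is at most $K_\eta n$.

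The costs of different units are independent and bounded by $K_\eta\sigma^{-2}=o(n)$. Their sum therefore has variance $o(n^2)$. This proves the claim about $K_0$.

*The estimating equations.* Write $Z=(Z_1,\dots,Z_J)$ and $H_l(x)=E\Phi_l(\theta+x+Z)$. Then $H_l'(x)=E\Phi_l'(\theta+x+Z)$. By (3.7), the functions $\Phi_l$ and $\delta\Phi_l'$ are bounded by $K$, and both vanish unless $|z_J-\theta_J|<\delta$. So (3.9) gives
$$|H_l(x)|+\delta|H_l'(x)|\le K(1+x/\delta)^{-q}. \tag{3.10}$$
Put $v=(\theta-\theta_J)/\delta$ and
$$D_l=W_l-\alpha U_l-vV_l=-(\bar Y-\theta)\Phi_l'(M)-\alpha\Phi_l(M).$$
Given $X=x$, the variable $\bar Y-\theta$ is independent of $M$, with mean $x$ and variance at most $\delta^2$. By (3.1) and (3.10),
$$|ED_l|=\Big|\int_0^\infty(xH_l'+\alpha H_l)\,C\alpha x^{\alpha-1}r(x)\,dx\Big|\le K\delta^{\alpha+\beta}.$$
Since $q>\alpha+\beta+2$, (3.9) also shows that $U_l$, $V_l$ and $D_l$ have second moments at most $K\delta^\alpha$. By (3.7), both $\delta^\beta$ and $(m\delta^\alpha)^{-1/2}$ are of order $\psi_n$. Hence
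$$\bar D_l,\quad \bar U_l-EU_l,\quad \bar V_l-EV_l\quad\text{are all }O_p(\delta^\alpha\psi_n). \tag{3.11}$$

It remains to show that (3.2) is well conditioned. Let $\Omega$ be the event that $|Z_j|\le\sigma_j/16$ for every $j$. By (3.6),
$$P(\Omega^c)\le\sum_j(16\eta)^{q_j}\le16\eta\sum_j(1+j')^{-2}\le K\eta.$$
Evaluate $\Phi_l$ and $\Phi_l'$ at $z=\theta+\delta u+Z$, where $u\ge0$. Both vanish unless $|z_J-\theta_J|<\delta/4$. On $\Omega$, that inequality and (3.8) imply
$$|z_j-\theta_j|\le b_j(\tfrac14+\tfrac18+8\eta)\le b_j/2\qquad(j<J),$$
so that every earlier factor equals 1 and has zero derivative. Thus on $\Omega$,
$$\Phi_l=\phi\{\lambda_l(u+\xi)\},\qquad \delta\Phi_l'=\lambda_l\phi'\{\lambda_l(u+\xi)\},$$
where $\xi=v+Z_J/\delta$ satisfies $E|\xi|\le K\eta$. Together with (3.10), this gives
$$|H_l(\delta u)-\phi(\lambda_lu)|+|\delta H_l'(\delta u)-\lambda_l\phi'(\lambda_lu)|\le K\min\{\eta,(1+u)^{-q}\}.$$
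The right side is at most $K\eta^{1/2}(1+u)^{-q/2}$. On integrating,
$$\frac{EU_l}{C\delta^\alpha}=\lambda_l^{-\alpha}c_1+O(\eta^{1/2}+\psi_n),\qquad \frac{EV_l}{C\delta^\alpha}=\lambda_l^{1-\alpha}c_2+O(\eta^{1/2}+\psi_n). \tag{3.12}$$
Here the implied constants do not depend on $\eta$, and
$$c_1=\int_0^1\phi(u)\alpha u^{\alpha-1}du>0,\qquad c_2=-\int_0^1\phi'(u)\alpha u^{\alpha-1}du>0.$$

The leading terms in (3.12) form a matrix with determinant $(\lambda_1\lambda_2)^{-\alpha}(\lambda_2-\lambda_1)c_1c_2$, which is bounded away from zero on $[\alpha_*,\alpha^*]$. Fix $\eta$ so small that, for large $n$, the determinant of the left sides and $EU_1/(C\delta^\alpha)$ are both bounded away from zero. Before truncation, (3.2) reads
$$(\hat\alpha-\alpha)\bar U_l+(\hat v-v)\bar V_l=\bar D_l,\qquad l=1,2.$$
It follows from (3.11) that
$$\hat\alpha-\alpha=O_p(\psi_n),\qquad \hat\theta-\theta=O_p(\delta\psi_n). \tag{3.13}$$
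Truncation does not increase the error, so the theorem is proved. ∎

**PROOF OF THEOREM 4.** In (d) we have $M^{(i)}-Y_0=Z^{(i)}+\zeta$, where the $Z^{(i)}$ are independent copies of $Z$ and $\zeta=O_p(n^{-1/2})$. By (3.5), $n^{-1/2}\le K\sigma\psi_n\le K\delta\psi_n$. Define
$$N(a,w;Z)=\int_0^\infty\Phi_1\{\theta+\delta(u+w)+Z\}\,au^{a-1}du.$$
Then
$$\hat N=k^{-1}\sum_iN(\hat\alpha,\hat w;Z^{(i)}),\qquad \hat w=(\hat\theta-\theta+\zeta)/\delta=O_p(\psi_n).$$

For $a\in[\alpha_*,\alpha^*]$ and $|w|\le1$, the integrand vanishes unless $u\le2+|Z_J|/\delta$. Hence $N$ and its first derivatives in $a$ and $w$ are bounded by $K(1+|Z_J|/\delta)^{\alpha^*+1}$. This bound has a bounded second moment, by (3.6) and the choice of $q$. The mean value theorem, (3.13) and Chebyshev's inequality now give
$$\hat N=EN(\alpha,0;Z)+O_p(\psi_n).$$
By (3.10),
$$EN(\alpha,0;Z)=\int_0^\infty H_1(\delta u)\alpha u^{\alpha-1}du=\frac{EU_1}{C\delta^\alpha}+O(\psi_n),$$
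and this is bounded away from zero. Using (3.11) and (3.13), we conclude that
$$\hat C=C\delta^{\alpha-\hat\alpha}\{1+O_p(\psi_n)\}=C+O_p(\psi_n\log n).\qquad ∎$$

**PROOF OF THE COROLLARY.** If $\alpha_*\le2$, Theorems 1 and 2 with $s=\infty$ exclude (1.1) for every design.

Now let $\alpha_*\ne2$. By Theorems 1–4, the sequential rates are attainable with $s=s_n$ stages exactly when $(1/g_s-1/g_\infty)\log n$ is bounded. Since $1/g_s-1/g_\infty\asymp e^{-s|\log h|}$, this is (3.3). For $\alpha_*>2$ the sequential rates are (1.1). ∎

Our design uses the constants defining $\mathcal D$, including $\rho$, and a bound on the error variance. The argument based on (3.1) requires an error law that does not depend on the value of the unit. We have not determined the best constants, nor the exact rate when $\alpha_*=2$ and the permitted number of stages grows slowly with $n$.
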